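# Optimal Label Protection Noise in Two-party Split Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Li et al. on the optimal Gaussian noise for hiding labels in two-party split learning. The theorem says that each optimal noise covariance is a multiple of the identity plus a rank-one term, which reduces a matrix optimization problem to four scalar variables. Our proof makes one substitution in each perturbed gradient covariance: keep the largest eigenvalue, place it along the difference of the class means, and replace the other eigenvalues by their geometric mean. The arithmetic–geometric mean (AM–GM) inequality shows that this increases neither the divergence nor the noise power. The argument also removes the original assumption that the two noise covariances commute.

## 1 Introduction

*Split learning* [3] lets two parties train one neural network while each keeps its own data. The *passive party* evaluates the lower layers. The *active party*, which owns the labels, evaluates the upper layers and returns a gradient for every example. The labels are never transmitted, but Li et al. [5] showed that they can often be read off these gradients.

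As a defense, they proposed adding class-dependent noise that minimizes the sum of the two KL divergences (sumKL) between the perturbed positive and negative gradients, subject to a bound on the noise power. Their main theorem treats isotropic Gaussian gradients and Gaussian noise with **commuting** covariances. It identifies the shape of the optimal covariances and leaves four numbers to be computed, whatever the dimension.

One might expect this shape to follow from symmetry, by averaging over the directions orthogonal to the mean difference. However, the objective is not convex, and ordinary averaging can increase it. In this work, we show that averaging does succeed when the mean is **geometric**. This gives a short proof of the full theorem, with no commutativity assumption.

### 1.1 Related work

**Optimizing the noise.** The result we reprove is Theorem 1 of [5]. It reappears as Theorem 2 of the extended paper [6], where the defense is named Marvell and commutativity is still assumed. We know of no proof other than these authors'. Section 4 compares our argument with the one in Appendix A.1 of [5]. From that proof we keep the closed form of the objective and the idea of placing the largest eigenvalue along the mean difference.

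**Averaging by geometric means.** Our tools are classical and have three sources. **1)** Applying AM–GM to sums of monomials is the basis of *geometric programming* [1, 2]. Its matrix analogue, *geodesic convexity*, is used in covariance estimation [8]. **2)** Replacing the largest and smallest of several numbers by two intermediate ones with the same product is a step in a standard proof of AM–GM [4, Chapter II]. **3)** Our trace inequality (5) can also be deduced from AM–GM and Ruhe's variant [7] of von Neumann's trace inequality. We prove it directly and do not claim it as a new matrix inequality. Our contribution is the substitution (3) and the proof it yields.

## 2 Noise perturbation in split learning

In this section we state the optimization problem, and then make two observations that suggest how to solve it.

### 2.1 Formulating the problem

Let the gradients of the two classes in $\mathbb R^d$ be $g^{(0)}\sim\mathcal N(\bar g^{(0)},uI)$ and $g^{(1)}\sim\mathcal N(\bar g^{(1)},vI)$. (The prose of [5] interchanges $u$ and $v$. We follow the formulas in its theorem, as [6] does.) Let $p$ be the fraction of positive examples, let $P\ge0$ be the power budget, and put $\Delta g=\bar g^{(1)}-\bar g^{(0)}$. As is implicit in [5], we have $u,v>0$, $0<p<1$ and $\Delta g\neq0$. We take $d\ge2$, since for $d=1$ the covariances are already scalars and there is nothing to reduce.

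The active party adds independent noise $\mathcal N(0,\Sigma_i)$ to gradients of class $i$. The perturbed gradients then have covariances

$$A=\Sigma_0+uI,\qquad B=\Sigma_1+vI.$$

By the standard formula for the KL divergence between Gaussians, $\mathrm{sumKL}=\frac12J(A,B)-d$, where

$$J(A,B)=\operatorname{tr}(A^{-1}B)+\operatorname{tr}(B^{-1}A)+\Delta g^TA^{-1}\Delta g+\Delta g^TB^{-1}\Delta g. \tag{1}$$

The problem is therefore

$$\min_{A\succeq uI,\ B\succeq vI}J(A,B)\qquad\text{s.t.}\qquad(1-p)\operatorname{tr}(A-uI)+p\operatorname{tr}(B-vI)\le P. \tag{2}$$

### 2.2 Averaging the variances

For motivation, suppose that $A$ and $B$ are diagonal. A coordinate orthogonal to $\Delta g$ with variances $(a,b)$ contributes $a/b+b/a$ to $J$. We would like to give all such coordinates the same pair of variances.

- Observation 1: The **arithmetic** mean can hurt. The pairs $(1,1)$ and $(5,2)$ together contribute $4.9$, while two copies of their average $(3,1.5)$ contribute $5$.
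- Observation 2: The **geometric** mean cannot hurt. A ratio of geometric means is the geometric mean of the ratios. So by AM–GM, none of the sums $\sum a/b$, $\sum b/a$, $\sum a$, $\sum b$ increases.

This leads to our substitution. Let $E=\Delta g\Delta g^T/\|\Delta g\|_2^2$ be the orthogonal projection onto the line through $\Delta g$. For any positive definite $X$, let $x_1$ be its largest eigenvalue and let $x_2$ be the **geometric mean of its other $d-1$ eigenvalues**, counted with multiplicity. Define

$$\widehat X=x_1E+x_2(I-E). \tag{3}$$

We use the corresponding lowercase letters for other matrices, so that, for example, $\det A=a_1a_2^{d-1}$.

## 3 Finding the optimal noise

**Theorem 1** (Li et al. [5], with commutativity removed). *Problem (2) has a minimizer. The optimal noise covariances are exactly the pairs*

$$\Sigma_i^*=\frac{\lambda_1^{(i)*}-\lambda_2^{(i)*}}{\|\Delta g\|_2^2}\,\Delta g\Delta g^T+\lambda_2^{(i)*}I,\qquad i=0,1,$$

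*where $(\lambda_1^{(0)*},\lambda_2^{(0)*},\lambda_1^{(1)*},\lambda_2^{(1)*})$ solves*

$$\begin{aligned}
\min\ \ &(d-1)\frac{\lambda_2^{(0)}+u}{\lambda_2^{(1)}+v}+(d-1)\frac{\lambda_2^{(1)}+v}{\lambda_2^{(0)}+u}+\frac{\lambda_1^{(0)}+u+\|\Delta g\|_2^2}{\lambda_1^{(1)}+v}+\frac{\lambda_1^{(1)}+v+\|\Delta g\|_2^2}{\lambda_1^{(0)}+u}\\
\text{s.t.}\ \ &p\big(\lambda_1^{(1)}+(d-1)\lambda_2^{(1)}\big)+(1-p)\big(\lambda_1^{(0)}+(d-1)\lambda_2^{(0)}\big)\le P,\\
&0\le\lambda_2^{(0)}\le\lambda_1^{(0)},\qquad0\le\lambda_2^{(1)}\le\lambda_1^{(1)}.
\end{aligned}\tag{4}$$

These optimal covariances commute. Adding the constraint $\Sigma_0\Sigma_1=\Sigma_1\Sigma_0$ therefore changes neither the optimal value nor the set of minimizers, and we recover the theorem as stated in [5]. In practical terms, the noise computed from (4) is optimal among **all** pairs of centered Gaussian noise distributions within the budget.

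The proof, given in full in the Appendix, checks that replacing $(A,B)$ by $(\widehat A,\widehat B)$ preserves feasibility and increases none of the four terms of (1).

## 4 Comparison with the earlier proof

The proof in [5] has four stages:

1. It uses commutativity to diagonalize both covariances, with both eigenvalue lists decreasing.
2. It optimizes over the common eigenbasis.
3. It splits into cases according to the order of $u$ and $v$, and studies a two-variable problem on a line segment to show that the trailing noise eigenvalues of one class vanish.
4. With those eigenvalues fixed, the remaining function is convex, and Jensen's inequality equalizes the trailing eigenvalues of the other class.

Two of these stages need more argument than is given there. In stage 1, commuting matrices such as $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$ have no common eigenbasis in which both lists decrease, so a rearrangement step is required. In stage 3, the minimum on the segment $p\lambda^{(1)}+(1-p)\lambda^{(0)}=c$ is said to lie at an endpoint. For large $c$ it lies at the interior point where the two perturbed variances agree, so a different comparison is required.

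The substitution (3) avoids both issues. It acts on each matrix separately, so no common eigenbasis or matching of eigenvalues is needed. It averages both classes at once, so stage 3 and its case distinction disappear. What remains is one exchange of two numbers followed by AM–GM. The vanishing of eigenvalues, on which the earlier proof depends, becomes an optional consequence (see the Remark in the Appendix).

## 5 Conclusion

We derived the optimal label protection noise of [5] from a single geometric averaging step, and showed that commutativity need not be assumed. The argument uses isotropy of the unperturbed gradients, through the fact that the constraints $A\succeq uI$ and $B\succeq vI$ involve only eigenvalues. We leave open whether a comparable reduction exists for anisotropic gradients.

## Appendix

### A.1 Proof of Theorem 1

Set $a_j=\lambda_j^{(0)}+u$ and $b_j=\lambda_j^{(1)}+v$. Then (4) is exactly problem (2) restricted to the pairs

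$$\big(a_1E+a_2(I-E),\ \ b_1E+b_2(I-E)\big),\qquad a_1\ge a_2,\quad b_1\ge b_2.$$

It has a solution, because its objective is continuous on a nonempty compact feasible set.

**The restriction loses nothing.** Let $(A,B)$ be any feasible pair for (2), and form $(\widehat A,\widehat B)$ by (3). We have $u\le a_2\le a_1$, and $\operatorname{tr}\widehat A\le\operatorname{tr}A$ by AM–GM. The same holds for $B$ with $v$ in place of $u$. So $(\widehat A,\widehat B)$ is feasible for the restricted problem.

To compare objectives, let $\mu_1\ge\dots\ge\mu_d>0$ be the eigenvalues of $A^{-1/2}BA^{-1/2}$. Then $\mu_dA\preceq B\preceq\mu_1A$. Taking largest eigenvalues shows that $r=b_1/a_1$ lies in $[\mu_d,\mu_1]$. Hence $(\mu_1-r)(r-\mu_d)\ge0$, that is,

$$\mu_1+\mu_d\ge r+\mu_1\mu_d/r.$$

The $d-1$ numbers $\mu_1\mu_d/r,\ \mu_2,\dots,\mu_{d-1}$ have product $\det B/(r\det A)=(b_2/a_2)^{d-1}$. Applying AM–GM to them gives

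$$\operatorname{tr}(A^{-1}B)=\sum_{j=1}^d\mu_j\ \ge\ \frac{b_1}{a_1}+(d-1)\frac{b_2}{a_2}=\operatorname{tr}(\widehat A^{-1}\widehat B). \tag{5}$$

Also, $A^{-1}\succeq I/a_1$ gives

$$\Delta g^TA^{-1}\Delta g\ \ge\ \|\Delta g\|_2^2/a_1=\Delta g^T\widehat A^{-1}\Delta g. \tag{6}$$

Adding (5), (6) and their versions with $A$ and $B$ exchanged, we get $J(A,B)\ge J(\widehat A,\widehat B)$. Thus (2) and (4) have the same optimal value, and every solution of (4) gives a minimizer of (2).

**There are no other minimizers.** First, every minimizer of (2) uses the whole budget. Otherwise $(tA,tB)$ would be feasible for some $t>1$, and this scaling fixes the first two terms of (1) and strictly decreases the last two.

Now let $(A,B)$ be a minimizer. Then $(\widehat A,\widehat B)$ is also one, so the two pairs have equal objective and equal power. Equal objective forces equality in (6), so $A\Delta g=a_1\Delta g$. Equal power forces $\operatorname{tr}A=\operatorname{tr}\widehat A$, so by the equality case of AM–GM the other $d-1$ eigenvalues of $A$ all equal $a_2$. Hence $A=\widehat A$, and likewise $B=\widehat B$. The minimizer therefore comes from a solution of (4). ∎

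**Remark.** The remark following the proof in [5] records two facts used by its solver. One is that the budget is tight, which we obtained above by scaling. The other is that the class with the larger variance receives no isotropic noise. To see this, let $m=\max(u,v)$, and at an optimum replace $a_2,b_2$ by $\min(a_2,m),\min(b_2,m)$. This preserves feasibility. It does not increase the ratio of the larger number to the smaller, so it does not increase $a_2/b_2+b_2/a_2$. The new point is thus optimal and must also use the whole budget, so nothing was changed and $a_2,b_2\le m$. Hence $\lambda_2^{(0)*}=0$ if $u\ge v$, and $\lambda_2^{(1)*}=0$ if $v\ge u$.

The optimum is also unique. In the variables $(a_1,a_2,b_1,b_2)$, the objective of (4) is a positive combination of monomials with integer exponents. By AM–GM, the coordinatewise geometric mean of two distinct solutions would be feasible, would have no larger objective, and would use power strictly less than $P$. This contradicts tightness of the budget.
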